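# Norm-Free Generalization Bounds for Linear Adversarial Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing generalization bounds for adversarial contrastive learning (ACL) require bounded weights, and they worsen as the attack radius grows. We show that for linear encoders the adversary can replace the weight constraint. Consider all linear maps from $\mathbb R^m$ to $\mathbb R^n$, inputs of $\ell_r$ norm at most $R$, and an $\ell_r$ attack of radius $\epsilon$ in training and $\epsilon/2$ in testing. Up to logarithmic factors, the sample complexity is
$$m\cdot\min\big\{n,\ n^{\max\{0,\,2/r-1\}}R^2/\epsilon^2\big\}\qquad\text{for every } r\in[1,\infty].$$
Thus the attack removes the dependence on the encoder's width exactly when $r\ge2$. The upper bound holds uniformly over encoders and transfers to downstream tasks. The lower bound holds for every learner of linear encoders, including in the latent class model. If the training and test radii are equal, $\Omega(mn)$ samples are necessary.

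**Keywords:** Adversarial robustness, Contrastive learning, Sample complexity, Covering number, Volumetric spanner.

## 1. Introduction

Small input perturbations can change a model's predictions, and the standard defense is to train on perturbed inputs (Madry et al., 2018). Adversarial contrastive learning applies this defense before labels are available. It trains an encoder to keep a perturbed anchor more similar to a positive sample than to the negative samples (Kim et al., 2020; Jiang et al., 2020).

Zou and Liu (2023) bound the downstream adversarial risk of ACL by its upstream risk and a Rademacher term. For encoders $x\mapsto Wx$ with operator norm at most $w$, an $\ell_2$ attack and $M$ samples, that term is $O(mw^2R(R+\epsilon)/\sqrt M)$. They also explain why their covering argument fails for unbounded weights.

In their linear analysis, the attacked score of a triplet is
$$x^TW^TW(x^+-x^-)-\epsilon\|W^TW(x^+-x^-)\|_{r^*},$$
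and the second term is charged as extra complexity. We ask whether it is instead a regularizer strong enough to make the weight constraint unnecessary. For a single halfspace the answer is yes, because robustness is the same as a margin. Here each triplet has its own normalization, and these normalizations can differ by arbitrarily large factors.

We answer the question for every attack norm and every width, up to logarithms. For full-width encoders and a fixed ratio $R/\epsilon$, the sample complexity is $\widetilde\Theta(m^{\max\{1,2/r\}})$. An $\ell_2$ or $\ell_\infty$ adversary therefore makes $m^2$ free parameters behave like $m$, while an $\ell_1$ adversary gives no reduction.

We review earlier work in §2 and fix notation in §3. The upper bounds are in §4, the lower bounds are in §5, and §6 concludes. All proofs are in Appendix A.

## 2. Related Work

**Adversarial Robustness.** Yin et al. (2019) and Awasthi et al. (2020) bound the adversarial Rademacher complexity of norm-constrained classifiers. For one halfspace, classical margin bounds (Bartlett, 1998; Zhang, 2002) control the robust error at a slightly reduced radius. Diakonikolas et al. (2020) use this relaxation, and so do we. Yang et al. (2020) propose an input-space margin as a source of generalization in metric learning, which is the closest earlier idea to ours. Their bound treats Euclidean attacks and has a complexity term $(1+2/\epsilon)^m$.

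**Contrastive Learning.** The latent class model is due to Saunshi et al. (2019). For Euclidean embeddings of $N$ points in $\mathbb R^d$, Alon et al. (2024) show that the sample complexity is of order $N\min\{d,N\}$. They reduce it to $\widetilde O(N/\alpha^2)$ when the compared distances differ by a factor $1+\alpha$, and Arvanitakis et al. (2026) remove the logarithm. That margin is measured in the Euclidean embedding space. Ours is measured in the input space in any $\ell_r$ norm, and the test error is also adversarial.

**Adversarial Contrastive Learning.** Wen et al. (2024) and Ghanooni et al. (2024) obtain bounds that are logarithmic in the number of negatives, and the former also obtain fast rates for smooth losses. Their bounds for concrete models assume bounded weights. For the zero-one error of linear encoders, we obtain both features without that assumption and prove matching lower bounds.

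**Techniques.** For $r=2$, our upper bound could be obtained by random projection in the manner of Arriaga and Vempala (2006). The main work concerns $r\ne2$. We remove the scale of the weights using volumetric spanners (Hazan and Karnin, 2016), with a known determinant-exchange argument (Bhaskara et al., 2023). We then combine Maurey's sampling method (Pisier, 1981), Lewis's basis (Lewis, 1978), and the random rescaling used to sketch frequency moments (Andoni et al., 2011; Andoni, 2017). The lower bounds use outer-product memories (Kohonen, 1972) and the argument of Ehrenfeucht et al. (1989).

## 3. Problem Setup

Throughout, $C$ and $c$ are positive absolute constants whose values may change. An unsubscripted matrix norm is the Euclidean operator norm.

### 3.1 Contrastive Data and Encoders

Fix $m\ge2$, $1\le n\le m$, $r\in[1,\infty]$ and $0<\epsilon\le R$. Let $q=r^*$ be the conjugate exponent. The hypothesis class is
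$$\mathcal F_n=\{x\mapsto Wx:\ W\in\mathbb R^{n\times m}\}.$$

A sample is a tuple $(x,\Delta_1,\dots,\Delta_k)$, where $x$ is the anchor and $\Delta_j=x^+-x_j^-$. The training set consists of $M$ i.i.d. samples. Our upper bound assumes only that $\|x\|_r\le R$.

In the *latent class model* with $k=1$ and block size $b$, two classes $c^+,c^-$ are drawn independently from a prior. The anchor and $b$ positives are drawn independently from $\mathcal D_{c^+}$, and $b$ negatives are drawn independently from $\mathcal D_{c^-}$. The vector $\Delta$ is the difference of the two block means. We write $\tau=\mathbb P[c^+=c^-]$.

### 3.2 Adversarial Errors

As in Zou and Liu (2023), the adversary perturbs the anchor after seeing the whole sample.

**Definition 1 (Adversarial Contrastive Error).** For a linear encoder $f$ and $t\ge0$, let
$$\mathrm{Err}_t(f)=\mathbb P\big[\exists j,\ \exists x':\ \|x'-x\|_r\le t,\ f(x')^Tf(\Delta_j)\le0\big].$$
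Its empirical version is $\widehat{\mathrm{Err}}_t(f)$, and $\mathrm{OPT}_t=\inf_{f\in\mathcal F_n}\mathrm{Err}_t(f)$.

**Definition 2 (Robust Radius).** For $A\in\mathbb R^{m\times m}$, let $\mathrm{rad}_A(x,\Delta)=x^TA\Delta/\|A\Delta\|_q$, with value $0$ if $A\Delta=0$.

By duality of norms, $x\mapsto Wx$ errs at radius $t$ exactly when $\min_j\mathrm{rad}_{W^TW}(x,\Delta_j)\le t$.

For the downstream task, draw two classes conditioned to be distinct and build the mean classifier from $b$ labeled examples of each. Let $\mathrm{Err}^{sup}_t(f)$ be its expected adversarial error at radius $t$ on the balanced binary task, with ties counted as errors.

Our results are stated in terms of
$$\beta=n^{\max\{0,\,2/r-1\}}=n^{\max\{0,\,1-2/q\}},\qquad D=m\min\{n,\ \beta R^2/\epsilon^2\}.$$

## 4. Generalization Bounds without Norm Constraints

### 4.1 Upstream and Downstream Errors

**Theorem 3 (proved in Appendix A.4).** Let $\theta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F_n$ satisfies
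$$\mathrm{Err}_{(1-\theta)\epsilon}(f)\le\widehat{\mathrm{Err}}_\epsilon(f)+\sqrt{\widehat{\mathrm{Err}}_\epsilon(f)\,G_M}+G_M,$$
where
$$G_M=\frac CM\left(\frac D{\theta^4}\log^4\frac{2kmMR}{\theta\epsilon}+\log\frac1\delta\right).$$

**Remark 4.** The hinge loss and the base-two logistic loss dominate the zero-one loss. Hence $\widehat{\mathrm{Err}}_\epsilon$ may be replaced by the empirical surrogate risk of Zou and Liu (2023), and the theorem applies to their algorithm with no constraint or regularizer. If $\hat f$ minimizes $\widehat{\mathrm{Err}}_\epsilon$ itself, taking $\delta=1/(2M)$ and using Jensen's inequality gives
$$\mathbb E\,\mathrm{Err}_{\epsilon/2}(\hat f)\le\mathrm{OPT}_\epsilon+\widetilde O\Big(\sqrt{\mathrm{OPT}_\epsilon D/M}+D/M\Big).\tag{1}$$

Rescaling $W$ does not reduce Theorem 3 to a norm-based bound. Take the anchor $e_1$ and the two differences $(\nu,\pm1)$, with $\nu>0$ small. The matrix $e_1e_1^T$ has robust radius $1$ on both, but making both scores at least $1$ requires $\|W\|^2\ge1/\nu$.

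**Corollary 5 (proved in Appendix A.4).** In the latent class model with any block size, on the event of Theorem 3, every $f\in\mathcal F_n$ satisfies
$$\mathrm{Err}^{sup}_{(1-\theta)\epsilon}(f)\le\frac1{1-\tau}\left(\widehat{\mathrm{Err}}_\epsilon(f)-\frac\tau2+\sqrt{\widehat{\mathrm{Err}}_\epsilon(f)\,G_M}+G_M\right).$$

### 4.2 Covering the Robust Radii

The scores of $\mathcal F_n$ have no finite cover. We cover the robust radii instead.

**Theorem 6 (proved in Appendix A.3).** Fix $N$ pairs $(x_i,\Delta_i)$ with $\|x_i\|_r\le1$. Let $0<\gamma\le\theta\le1$ and $\Lambda=\log(2mN/\gamma)$. There is a set $\mathcal Q\subset\mathbb R^N$ with
$$\log|\mathcal Q|\le Cm\Lambda^4\min\{n,\ \beta(\gamma^{-2}+\theta^{-4})\}$$
such that, for every $A$ of rank at most $n$, some $v\in\mathcal Q$ satisfies
$$|v_i-\mathrm{rad}_A(x_i,\Delta_i)|\le\gamma+\theta|\mathrm{rad}_A(x_i,\Delta_i)|\quad\text{for all } i.$$

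The next lemma takes the place of the weight constraint. It says that on a fixed sample, $\widetilde O(m)$ bits of side information turn any matrix into one with unit columns.

**Lemma 7 (proved in Appendix A.2).** Fix a norm $\|\cdot\|_*$ on $\mathbb R^m$, vectors $\Delta_1,\dots,\Delta_N$, and $\zeta\in(0,1)$. There is a family $\mathcal A$ of sequences $(\alpha_1,\dots,\alpha_N)$ in the Euclidean unit ball of $\mathbb R^{2m}$, with $\log|\mathcal A|\le Cm\log(2mN/\zeta)$, that has the following property.

Whenever $A\Delta_i\ne0$ for all $i$, there are a sequence in $\mathcal A$, numbers $\kappa_i\ge1$, and a matrix $V\in\mathbb R^{m\times2m}$ with $\|\cdot\|_*$-unit columns and $\operatorname{rank}V\le\operatorname{rank}A$ such that
$$\left\|V\alpha_i-\kappa_i\frac{A\Delta_i}{\|A\Delta_i\|_*}\right\|_*\le\zeta\quad\text{for all } i.$$

## 5. Matching Lower Bounds

A *learner* is any randomized map from $M$ triplets to a linear encoder $\hat f$ of any width. In this section $k=b=1$, and all data lie in the $\ell_r$ ball of radius $R$.

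### 5.1 General Width Case

**Theorem 8 (proved in Appendix A.5).** Let $m\ge C$ and $\epsilon\le R/4$, and fix a learner.

(a) If $0<\eta\le1/5$ and $M\le cD/(\eta\log^2m)$, some triplet distribution has $\mathrm{OPT}_\epsilon=0$ and $\mathbb E\,\mathrm{Err}_0(\hat f)\ge\eta$.

(b) If $n\ge8$ and $M\le cD/\log^2m$, some latent class model has $\mathbb E\,\mathrm{Err}_{\epsilon/2}(\hat f)\ge\mathrm{OPT}_\epsilon+1/100$.

Both parts match (1) up to logarithms.

### 5.2 Nearly Noiseless Case

The models in Theorem 8(b) have large optimal error. At full width, the lower bound also holds for latent class models whose only unavoidable errors come from class collisions.

**Theorem 9 (proved in Appendix A.6).** Let $n=m$ be sufficiently large in terms of $r$. Suppose that either $r\ge2$ and $\epsilon\le cR$, or $r<2$ and $\epsilon=R/10$. If $M\le cD/\log m$, then for every learner some latent class model has
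$$\mathrm{OPT}_\epsilon\le1/m\qquad\text{and}\qquad\mathbb E\,\mathrm{Err}_{\epsilon/2}(\hat f)\ge1/5000.$$

### 5.3 Equal Radius Case

Some gap between the training and test radii is necessary for any improvement over counting parameters.

**Proposition 10 (proved in Appendix A.7).** Let $r>1$, $m\ge4$, $n\ge2$, $\epsilon<R$ and $0<\eta\le1/5$. If $M\le cmn/\eta$, then for every learner some triplet distribution has $\mathrm{OPT}_\epsilon=0$ and $\mathbb E\,\mathrm{Err}_\epsilon(\hat f)\ge\eta$.

**Remark 11.** Linearity is also essential. Let $g$ be a scalar, bias-free ReLU network on the last $m-1$ coordinates. Subtract $Kx_1$ from each first-layer preactivation, and add $\max\{x_1,0\}$ to the output. For $\epsilon<1$ and large $K$, the new network equals $x_1>0$ on the $\epsilon$-ball around $e_1$, and it equals $g$ where $x_1=0$. It is therefore robustly correct on the triplet $(e_1,(0,y),0)$ exactly when $g(y)>0$. An attack on the anchor leaves the full capacity of $g$ available.

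## 6. Conclusion

For linear encoders, adversarial contrastive learning generalizes with unbounded weights, and its sample complexity is $\widetilde\Theta(D)$. The attack radius controls capacity independently of the width when $r\ge2$. For $r<2$, a factor $n^{2/r-1}$ is unavoidable. We have not determined the optimal logarithmic factors, the optimal dependence on $\theta$, or the rate in nearly noiseless latent class models outside the range of Theorem 9.

## Appendix A. Proofs

### A.1 Tools

Besides standard concentration inequalities (Vershynin, 2018, Chapters 2 and 4), we use the following facts.

**(F1)** (Warren, 1968; Goldberg and Jerrum, 1995.) Any $K\ge s$ real polynomials of degree at most $g$ in $s$ variables take at most $(8egK/s)^s$ sign patterns in $\{-,0,+\}^K$.

**(F2)** (Achlioptas, 2003, with polarization.) Given $K$ pairs $(u,v)$ in $\mathbb R^p$ and $\eta\in(0,1)$, there is a matrix $\Pi$ with $s\le C\eta^{-2}\log(2K)$ rows and entries $\pm s^{-1/2}$ such that $|u^T\Pi^T\Pi v-u^Tv|\le\eta\|u\|_2\|v\|_2$ for every pair. Note that $\|\Pi^T\Pi\|\le p$.

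**(F3)** (Lewis, 1978.) For $2<q<\infty$, every nonzero subspace of $\mathbb R^m$ has a basis matrix $B$ whose rows $b_j$ satisfy $\sum_j\|b_j\|_2^{q-2}b_jb_j^T=I$.

If the dimension is at most $n$, taking traces gives $\sum_j\|b_j\|_2^q\le n$. The Cauchy–Schwarz and Hölder inequalities then give
$$\|By\|_q^2\le\|y\|_2^2=\sum_j\|b_j\|_2^{q-2}(By)_j^2\le\beta\|By\|_q^2.\tag{2}$$
In particular, $\|b_j\|_2\le1$ and $\|B^Tx\|_2\le\|x\|_r$.

**(F4)** For $0<\zeta\le1\le F$, the $m\times2m$ matrices of rank at most $s$ and norm at most $F$ have a $\zeta$-cover in operator norm of log-size at most $Cms\log(2mF/\zeta)$. To see this, factor such a matrix as $PQ$, where $P$ has $\min\{s,m\}$ orthonormal columns and $\|Q\|\le F$, and round the entries of both factors.

**(F5)** (Greenberg and Mohri, 2014.) A binomial variable with parameters $M$ and $p>1/M$ is at least its mean with probability greater than $1/4$.

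### A.2 Proof of Lemma 7

Let $u_i=\Delta_i/\|A\Delta_i\|_*$. We compute determinants and inverses in a fixed orthonormal basis of the span of the $\Delta_i$, which has dimension $d\le m$. Choose indices $i_1,\dots,i_{2m}$, with repetition allowed, that maximize the determinant of $\Sigma=\sum_lu_{i_l}u_{i_l}^T$. This determinant is positive.

Put $h_i=u_i^T\Sigma^{-1}u_i$ and $c_{il}=u_{i_l}^T\Sigma^{-1}u_i$. Then
$$u_i=\sum_lc_{il}u_{i_l},\qquad\|c_i\|_2^2=h_i,\qquad\sum_lh_{i_l}=d.$$
Replacing $i_l$ by $i$ multiplies the determinant by $(1-h_{i_l})(1+h_i)+c_{il}^2$, which is at most $1$ by maximality. Summing over $l$ gives $(2m-d)(1+h_i)+h_i\le2m$. Hence $h_i\le d/(2m-d+1)\le1$.

Let $V$ have columns $Au_{i_l}$, so that $Vc_i=Au_i$, and let $\kappa_i=1/\|c_i\|_2\ge1$. Obtain $\alpha_i$ by rounding each coordinate of $\kappa_ic_i$ toward zero to a multiple of $1/J$, where $J=\lceil2m/\zeta\rceil$. Then $\|V\alpha_i-\kappa_iAu_i\|_*\le2m/J\le\zeta$.

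It remains to count the sequences that arise as $A$ varies. There are $N^{2m}$ choices of indices. Fix one, and put $\lambda_l=1/\|A\Delta_{i_l}\|_*$. The vector $c_i$ is a positive multiple of the vector $p_i(\lambda)$ with coordinates
$$p_{il}(\lambda)=\lambda_l\,\Delta_{i_l}^T\operatorname{adj}\Big(\sum_s\lambda_s^2\Delta_{i_s}\Delta_{i_s}^T\Big)\Delta_i.$$
So all the $\alpha_i$ are determined by the signs of $p_{il}$ and of $J^2p_{il}^2-a^2\|p_i\|_2^2$ for $a=1,\dots,J$. These are $2mN(J+1)$ polynomials of degree at most $4m$ in the $2m$ variables $\lambda_l$. The bound on $|\mathcal A|$ follows from (F1). ∎

### A.3 Proof of Theorem 6

The set $\{i:A\Delta_i=0\}$ consists of the indices whose vectors lie in the span of some $m$ or fewer of the $\Delta_i$. There are thus at most $(N+1)^m$ such sets. We treat each separately, set $v_i=0$ on it, and discard its indices.

Next apply Lemma 7 with the $\ell_q$ norm and $\zeta=\gamma/8$, and treat each sequence $(\alpha_i)$ separately. These two steps add at most $Cm\Lambda$ to $\log|\mathcal Q|$.

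Now $V$ ranges over matrices of rank at most $n$ with unit $\ell_q$ columns, so $\|V\|\le2m$. Write $w_i=V\alpha_i$. The lemma gives
$$\|w_i\|_q\ge\frac12,\qquad\left|\frac{x_i^Tw_i}{\|w_i\|_q}-\mathrm{rad}_A(x_i,\Delta_i)\right|\le2\zeta=\frac\gamma4.\tag{3}$$

We say that a list of numbers depending on $V$ can be *described at cost* $S$ if one fixed set of at most $e^S$ lists contains the required approximation for every $V$. When $2<q<\infty$, we write $V=BY$, where $B$ is the basis (F3) of the range of $V$. By (2), $\|B\|\le\sqrt m$ and $\|Y\|\le2m$.

**Lemma 12.** For $q<\infty$, the numbers $x_i^Tw_i$ can be described with errors at most $\gamma\|w_i\|_q$ at cost $Cm\beta\gamma^{-2}\Lambda^2$.

**Lemma 13.** For $q<\infty$, the numbers $\|w_i\|_q$ can be described with errors at most $\theta\|w_i\|_q$ at cost $Cm\beta\theta^{-4}\Lambda^4$.

**Proof of Lemma 12.** *Case $q>2$.* We have $x_i^Tw_i=(B^Tx_i)^TY\alpha_i$, and the two factors have Euclidean norms at most $1$ and $\sqrt\beta\|w_i\|_q$. By (F2), some matrix $V'=B\Pi^T\Pi Y$ of rank at most $C\beta\gamma^{-2}\Lambda$ satisfies
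$$|x_i^TV'\alpha_i-x_i^Tw_i|\le\tfrac\gamma2\|w_i\|_q\quad\text{for all } i.$$
Its norm is at most $(2m)^3$. Replace $V'$ by an element of a $\gamma/4$-cover from (F4). Since $\|x_i\|_2\le1$, this adds an error of at most $\gamma/4\le\gamma\|w_i\|_q/2$, and the cover has the stated size.

*Case $q\le2$.* Round the entries of $V$ toward zero to multiples of $1/\lceil8m^2/\gamma\rceil$, and call the result $U$. This changes each $x_i^TV\alpha_i$ by at most $\gamma/4$.

Put $t=64/\gamma^2$ and $p_{jl}=\min\{1,t|U_{jl}|^q\}$. Independently for each entry, let $\widehat U_{jl}$ equal $U_{jl}/p_{jl}$ with probability $p_{jl}$ and zero otherwise. Then $\mathbb E\widehat U=U$, and the expected number of nonzero entries is at most $2mt$. Since $2/r+(2-q)/q=1$, Hölder's inequality gives
$$\operatorname{Var}(x_i^T\widehat U\alpha_i)\le\frac1t\sum_l\alpha_{il}^2\sum_{j:\,U_{jl}\ne0}x_{ij}^2|U_{jl}|^{2-q}\le\frac1t.$$
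So $x_i^T\widehat U\alpha_i$ is within $\gamma/4$ of its mean with probability at least $3/4$.

Take an odd number $T$ of independent copies, with $T$ a large multiple of $\Lambda$. With probability above $1/2$, the median over the copies is within $\gamma/4$ of the mean for every $i$. With probability at least $1/2$, the copies have at most $4mtT$ nonzero entries in total. Fix an outcome with both properties.

Each nonzero entry is specified by its copy, its position and the grid value $U_{jl}$, at cost $C\Lambda$. The total cost is $Cm\gamma^{-2}\Lambda^2$, and the error is at most $\gamma/2\le\gamma\|w_i\|_q$. ∎

**Proof of Lemma 13.** Let $\xi_1,\dots,\xi_m$ be independent standard exponential variables. Put $\Gamma=\operatorname{diag}(\xi_j^{-1/q})$ and $Z_i=\|\Gamma w_i\|_\infty$. A minimum of independent exponential variables is exponential, so $Z_i$ has the law of $\|w_i\|_q\xi_1^{-1/q}$. We will approximate all the $Z_i$ using one matrix of small rank, and then take medians.

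*Step 1: a Euclidean bound on some of the coordinates.* Let $H=\{1,\dots,m\}$ if $q\le2$, and $H=\{j:\xi_j<\|b_j\|_2^q\}$ if $q>2$. Fix $i$ and put $w=w_i/\|w_i\|_q$. Define $a_j=|w_j|^q$ if $q\le2$, and $a_j=\|b_j\|_2^{q-2}w_j^2$ if $q>2$.

In both cases $0\le a_j\le1$ and $\sum_ja_j\le\beta$, by (2) when $q>2$. Also
$$\min\{1,(\Gamma w)_j^2\}\le\min\{1,a_j/\xi_j\}\quad\text{for } j\in H.$$
Let $S=\sum_j\min\{1,a_j/\xi_j\}$. For $a\in(0,1]$, integration gives
$$\mathbb E\min\{1,a/\xi_1\}\le a\big(2+\log(1/a)\big)\le a(2+\log m)+1/m.$$
Hence $\mathbb ES\le\beta(3+\log m)$. The summands are independent and lie in $[0,1]$, so $\mathbb Ee^S\le e^{2\mathbb ES}$.

Each $(\Gamma w)_j^2$ is at most $\max\{1,\|\Gamma w\|_\infty\}^2\min\{1,(\Gamma w)_j^2\}$. Therefore, for any constant $C_1$ there is a constant $C_2$ such that, with probability at least $1-e^{-C_1\Lambda}$,
$$\sum_{j\in H}(\Gamma w_i)_j^2\le C_2\beta\Lambda\max\{\|w_i\|_q,Z_i\}^2.\tag{4}$$

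*Step 2: independent repetitions.* Repeat the construction an odd number $T$ of times, with $T$ a large multiple of $\Lambda/\theta^2$. Since $\theta\ge\gamma$, we have $\log(NT)\le C\Lambda$. Each of the following events has probability at least $0.9$, the last by Hoeffding's inequality:

- Inequality (4) holds for every $i$ in every repetition.
- Every exponential variable drawn is at least $1/(10mT)$.
- For every $i$, the number $(\log2)^{1/q}\operatorname{med}Z_i$ is within $\theta\|w_i\|_q/4$ of $\|w_i\|_q$, where the median is over the repetitions.

Fix an outcome in all three events.

*Step 3: reducing the rank.* In each repetition, factor $\Gamma V=PQ$ as follows. For $q\le2$, take $P=I$ and $Q=\Gamma V$. For $q>2$, let $Q$ consist of the rows of $\Gamma V$ indexed by $H$, stacked above $Y$. Let row $j$ of $P$ be $(e_j,0)$ for $j\in H$ and $(0,\xi_j^{-1/q}b_j)$ for $j\notin H$.

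Every row of $P$ has Euclidean norm at most $1$. By (2) and (4),
$$\|Q\alpha_i\|_2^2\le C\beta\Lambda\max\{\|w_i\|_q,Z_i\}^2.$$
Apply (F2) to the $mN$ pairs formed by a row of $P$ and a vector $Q\alpha_i$. This gives $V'=P\Pi^T\Pi Q$, of rank at most $C\beta\Lambda^2/\theta^2$, with
$$\|V'\alpha_i-\Gamma w_i\|_\infty\le\tfrac\theta8\max\{\|w_i\|_q,Z_i\}.$$
Since $\|\Gamma\|\le10mT$, we have $\|V'\|\le e^{C\Lambda}$. Replace $V'$ by an element $\widehat V$ of a $\theta/16$-cover from (F4), and put $\widehat Z_i=\|\widehat V\alpha_i\|_\infty$. By (3),
$$|\widehat Z_i-Z_i|\le\tfrac\theta4\max\{\|w_i\|_q,Z_i\}.$$

Both maps $z\mapsto z\pm\frac\theta4\max\{\|w_i\|_q,z\}$ are increasing, so the medians satisfy the same inequality. Hence $(\log2)^{1/q}\operatorname{med}\widehat Z_i$ is within $\theta\|w_i\|_q$ of $\|w_i\|_q$. These estimates depend only on the $T$ matrices $\widehat V$, whose total cost is $Cm\beta\theta^{-4}\Lambda^4$. ∎

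**Proof of Theorem 6.** For $q<\infty$, apply the two lemmas with $\gamma/8$ and $\theta/2$. The quotient $v_i$ of the two estimates differs from $y_i=x_i^Tw_i/\|w_i\|_q$ by at most
$$\frac{\gamma/8+\theta|y_i|/2}{1-\theta/2}\le\frac\gamma4+\theta|y_i|.$$
Together with (3), this is the required accuracy. The cost gives the second term of the minimum.

For any $q$, we can instead approximate $V$ itself to within $\gamma/(16\sqrt m)$ using (F4), at cost $Cmn\Lambda$. This determines each $w_i$ with $\ell_q$ error at most $\gamma\|w_i\|_q/8$, and so supplies both estimates. It gives the first term of the minimum. It also settles $q=\infty$, where $\beta=n$. ∎

### A.4 Proofs of Theorem 3 and Corollary 5

**Proof of Theorem 3.** Rescale so that $R=1$, and fix $2M$ samples. Apply Theorem 6 to their $2kM$ pairs with parameters $\theta\epsilon/8$ and $\theta/8$. For each $v\in\mathcal Q$, mark the samples that have some coordinate of $v$ at most $(1-\theta/2)\epsilon$.

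A radius at most $(1-\theta)\epsilon$ has an estimate at most $(1-3\theta/4)\epsilon$. A radius above $\epsilon$ has an estimate above $(1-\theta/4)\epsilon$. So for every $f$, one of the marked sets contains all its errors at radius $(1-\theta)\epsilon$ and is contained in its errors at radius $\epsilon$. Let $K$ be the bound of Theorem 6 on the number of marked sets.

We finish with the usual symmetrization for relative deviations. Write $L=\mathrm{Err}_{(1-\theta)\epsilon}(f)$ and $\widehat L=\widehat{\mathrm{Err}}_\epsilon(f)$, and put $G=4\log(4K/\delta)/M$. Suppose that some $f$ has $L-\widehat L>\sqrt{GL}$. Then $L>G>1/M$. By (F5), with probability above $1/4$, its error frequency at radius $(1-\theta)\epsilon$ on an independent second sample is at least $L$.

The function $(a'-a)/\sqrt{a'+a}$ increases in $a'$ and decreases in $a$. Hence some marked set, with frequencies $a$ and $a'$ in the two samples, satisfies
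$$a'-a>\sqrt{G(a+a')/2}.$$
Condition on the $2M$ samples and swap corresponding samples at random. By Hoeffding's inequality, a fixed set satisfies this inequality with probability at most $e^{-GM/4}$. The original event therefore has probability at most $4Ke^{-GM/4}=\delta$.

Outside that event, $L\le\widehat L+\sqrt{GL}$ for every $f$, which implies $L\le\widehat L+\sqrt{G\widehat L}+G$. Finally, $G\le G_M$. ∎

**Proof of Corollary 5.** Conditioned on $c^+\ne c^-$, the contrastive error equals $\mathrm{Err}^{sup}_t(f)$, by the symmetry between the two classes. Conditioned on $c^+=c^-$ and on $x$, the vector $\Delta$ has a symmetric law, so the error is at least $1/2$. Thus $\mathrm{Err}_t(f)\ge(1-\tau)\mathrm{Err}^{sup}_t(f)+\tau/2$, and Theorem 3 applies. ∎

### A.5 Proof of Theorem 8

From now on $d=\lceil m/2\rceil$ and $L=C_0\log m$, where $C_0$ is a large constant. We draw models at random and show that they are *good* with probability $1-o(1)$ as $m\to\infty$. Conditioning on this event changes the mean of a $[0,1]$-valued quantity by $o(1)$. It therefore suffices to bound the learner's performance on average over the random model.

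**Lemma 14.** Let $h\le\min\{n,m-d\}$ and $T\in\mathbb R^{h\times d}$. Identify $\mathbb R^h$ with the first $h$ coordinates of $\mathbb R^m$, and $\mathbb R^d$ with the last $d$. If finitely many pairs $(x,\Delta)\in\mathbb R^h\times\mathbb R^d$ satisfy $x^TT\Delta>\epsilon\|T\Delta\|_q$, then some $f\in\mathcal F_n$ has robust radius above $\epsilon$ on all of them.

**Proof of Lemma 14.** Take $W=[I_h,\,0,\,\lambda T]$, padded with zero rows. Then $W^TW\Delta=\lambda(T\Delta,\,0,\,\lambda T^TT\Delta)$. Any sufficiently small $\lambda>0$ works. ∎

**Proof of Theorem 8.** Rescale so that $R=1$, and put $\bar q=\max\{q,2\}$. Let $h$ be the largest power of two not exceeding $\min\{n,d/L\}$, and let
$$t=\Big\lfloor\frac dL\min\{1,h^{-2/\bar q}\epsilon^{-2}\}\Big\rfloor\ge1,\qquad N=ht.$$
Since $h\ge n/(4L)$, we have $D/(16L^2)\le N\le m^2$.

If $q\ge2$, let $U=I_h$. If $q<2$, let $U$ be $h^{-1/r}$ times a Hadamard matrix. In both cases the columns $u_j$ have unit $\ell_r$ norm, and
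$$u_j^TU^{-T}y=y_j,\qquad\|U^{-T}y\|_q\le\|y\|_{\bar q}.$$

Assign to each $i\le N$ an index $j(i)\le h$, using each index $t$ times, and put $x_i=u_{j(i)}$. Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm1\}^d$, and set $B=d^{-1}\sum_ie_{j(i)}v_i^T$. Call the model good if
$$\|Bv_i-e_{j(i)}\|_\infty\le\tfrac1{10}\min\{1,h^{-1/\bar q}/\epsilon\}\quad\text{for all } i.$$
Given $v_i$, each coordinate of $d(Bv_i-e_{j(i)})$ is a sum of at most $td$ independent signs. By Hoeffding's inequality, the model is good except with probability $2Nhe^{-L/200}=o(1)$.

In a good model, let $y=Bv_i$, or let $y=B(v_i-v_{i'})$ with $j(i')\ne j(i)$. Then $y_{j(i)}\ge0.8$ and $\epsilon\|y\|_{\bar q}\le2\epsilon+0.2\le0.7$. By Lemma 14 with $T=U^{-T}B$, one encoder $f^*$ has robust radius above $\epsilon$ on all these pairs $(x_i,v_i)$ and $(x_i,v_i-v_{i'})$.

*Part (a).* Use the triplets $(x_i,v_i/m,-v_i/m)$. Give mass $1-5\eta$ to $i=1$, and spread the rest uniformly. A good model has $\mathrm{OPT}_\epsilon=0$.

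If $M\le(N-1)/(10\eta)$, each index $i\ge2$ is absent from the training set with probability at least $1/2$. For an absent index, $v_i$ is symmetric and independent of $\hat f$, so $\hat f$ errs at radius $0$ with probability at least $1/2$. The expected error in some good model is therefore at least $5\eta(1/4-o(1))\ge\eta$.

*Part (b).* Take $N$ equally likely classes. Class $i$ puts mass $p=1/20$ on $x_i$ and mass $1-p$ on $\epsilon v_i/(2m)$. Since $h\ge8$, the accuracy of $f^*$ at radius $\epsilon$ is at least $\frac78p(1-p)^2$.

An anchor $\epsilon v_i/(2m)$ has norm at most $\epsilon/2$, so every linear encoder errs on it at radius $\epsilon/2$. The learner's accuracy at that radius is thus at most
$$p\big[1-(1-p)^2+(1-p)^2\psi\big],$$
where $\psi$ is the fraction of pairs $(i,i')$ with $\hat f(x_i)^T\hat f(v_i-v_{i'})>0$.

If $M\le N/400$, at most a fraction $1/100$ of the pairs involve a class seen in training. For two unseen classes, $v_i$ and $v_{i'}$ are exchangeable given $\hat f$. Hence $\mathbb E\psi\le0.51$, and $\mathbb E\psi\le0.54$ in some good model. In that model the expected accuracy gap is at least $p[1.335(1-p)^2-1]>1/100$. ∎

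### A.6 Proof of Theorem 9

Both constructions have $N$ equally likely classes, with $N\ge m$ and $N\ge cD/\log m$. If $M\le N/400$, the two classes of a test triplet are distinct and unseen with probability at least $0.98$. We choose a convenient scale $R$ in each case.

**Case $r\ge2$.** Let $R=m^{1/r-1/2}$, so that $\|w\|_q\le\|w\|_2/R$. Put
$$\lambda=\min\{R/(8\epsilon),\sqrt{m/L}\},\qquad N=\lfloor c_1\lambda^2m\rfloor,$$
where $c_1$ is a small constant. The hypotheses let us assume that $\lambda$ exceeds any fixed constant.

Class $i$ is uniform on two points $u_i,v_i$. All $2N$ points are drawn independently and uniformly from $\{\pm m^{-1/2}\}^m$. Let
$$S=\sum_i(u_iv_i^T+v_iu_i^T),\qquad A=\lambda I+S.$$
For fixed Euclidean unit vectors $x,y$, the products $(x^Tu_i)(y^Tv_i)$ are independent and centered, with sub-exponential norm at most $C/m$. Bernstein's inequality gives, for any set of classes $\mathcal I$,
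$$\mathbb P\Big[\Big|\sum_{i\in\mathcal I}(x^Tu_i)(y^Tv_i)\Big|>s\Big]\le2\exp\big(-c\min\{s^2m^2/N,\ sm\}\big).\tag{5}$$

Call the model good if the following three statements hold. Each has probability $1-o(1)$.

- $\|S\|\le\lambda$. This follows from (5) with $s=\lambda/4$ and a union bound over pairs from a $1/4$-net of the sphere of size $9^m$.
- Distinct data points satisfy $|x^Ty|\le1/(20\lambda)$. This follows from Hoeffding's inequality and $m/\lambda^2\ge L$.
- For any data points $x,y$, the classes containing neither contribute at most $1/20$ in absolute value to $x^TSy$. This follows from (5) and $m^2/N\ge L$.

In a good model $A$ is positive semidefinite, so it equals $W^TW$ for some encoder. If $x,y$ are the two points of one class, that class contributes at least $1$ to $x^TSy$. If they lie in different classes, those classes contribute at most $1/(5\lambda)$ in absolute value. If $x=y$, the term $\lambda I$ contributes $\lambda$, and $|x^TSx|\le1/10$.

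Thus $x^TAy\ge0.9$ within a class, and $x^TAy\le0.15$ across classes. Since $\|A\Delta\|_2\le4\lambda$, every triplet without a class collision has robust radius at least $3R/(16\lambda)>\epsilon$. Hence $\mathrm{OPT}_\epsilon\le1/N$.

Now consider a test triplet from two distinct unseen classes. With probability $1/2$, the anchor and the positive are different members of their class. The positive and the negative are then exchangeable given the anchor and $\hat f$, so $\hat f$ errs with probability at least $1/2$. Some good model therefore has $\mathbb E\,\mathrm{Err}_0(\hat f)\ge0.245-o(1)$.

**Case $r<2$.** Put $R=2m^{1/r}$, $K=3200m^{1/q}$ and $N=\lfloor m^2/(K^2L)\rfloor$. Since $q>2$, we have $K^2L^2=o(m)$ and $K=o(m^{1/r})$. In particular, $N\ge mL$ for large $m$. Class $i$ is the single point
$$x_i=v_i+Ks_ie_{j_i},$$
where $v_i\in\{\pm1\}^m$, $s_i\in\{\pm1\}$ and $j_i\in\{1,\dots,m\}$ are independent and uniform.

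*A robust encoder exists.* We construct a matrix that cancels every spike $Ks_ie_{j_i}$. With probability $1-o(1)$, each value of $j_i$ occurs at most $2N/m$ times. Condition on such indices and on the signs $s_i$, and let
$$B=\frac Km\sum_is_ie_{j_i}v_i^T,\qquad A=I-B-B^T.$$
The entries of $B$ are independent, centered and sub-Gaussian with variance proxy at most $2/(mL)$. So $\|B\|\le C/\sqrt L\le1/2$ with probability $1-o(1)$, and then $A$ is positive semidefinite.

The $i$th summand of $B+B^T$ maps $x_i$ to $Ks_ie_{j_i}$, with an error of at most $3K^2/m=o(1)$ in each coordinate. Let $B_i$ be $B$ without its $i$th summand. Given $x_i$, every coordinate of $B_ix_i$ and $B_i^Tx_i$ is centered and sub-Gaussian with variance proxy at most $8/L$. By union bounds, with probability $1-o(1)$,
$$\|Ax_i-v_i\|_\infty\le1/10\quad\text{and}\quad|v_i^Tv_{i'}|\le m/10\qquad\text{for all } i\ne i'.$$
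Call the model good if all these events hold. Then
$$x_i^TA(x_i-x_{i'})\ge0.9m-2K-0.2(m+K)\ge m/2,\qquad\|A(x_i-x_{i'})\|_q\le2.2m^{1/q}.$$
The robust radius is at least $m^{1/r}/4.4>\epsilon$, so $\mathrm{OPT}_\epsilon\le1/N$.

*No encoder is robust on fresh classes.* Fix any symmetric matrix $\widehat A$. Let $x=v+Kse_j$ and $x'$ be independent fresh points, and put $\Delta=x-x'$. Let $J$ index the $\lceil m/1000\rceil$ columns of $\widehat A$ with the largest $\ell_q$ norms, and let $\nu$ be the smallest of these norms.

Let $A'$ be $\widehat A$ with the rows in $J$ set to zero, and put $X=v^TA'\Delta$. For large $m$, Hölder's inequality gives
$$x^T\widehat A\Delta\le(|J|^{1/r}+K)\|\widehat A\Delta\|_q+X\le0.05m^{1/r}\|\widehat A\Delta\|_q+X.\tag{6}$$

Since $\widehat A$ is symmetric, every entry of $A'$ has absolute value at most $\nu$. The vector $\Delta-v$ is centered and independent of $v$, with covariance $(1+2K^2/m)I\preceq3I$. Therefore
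$$\mathbb EX^2\le(\operatorname{tr}A')^2+2\|A'\|_F^2+3\|A'\|_F^2\le6m^2\nu^2,$$
and $\mathbb P[X>160m\nu]\le1/4000$.

If $j\in J$, the triangle inequality shows that at least one of the two signs $s$ gives $\|\widehat A\Delta\|_q\ge K\nu$. This inequality thus holds with probability at least $1/2000$. So with probability at least $1/4000$,
$$X\le\frac{160m}K\|\widehat A\Delta\|_q=0.05m^{1/r}\|\widehat A\Delta\|_q.$$
By (6), the robust radius is then at most $0.1m^{1/r}=\epsilon/2$.

Apply this to the learner's matrix $\widehat W^T\widehat W$ and two distinct unseen classes. Some good model has $\mathbb E\,\mathrm{Err}_{\epsilon/2}(\hat f)\ge0.98/4000-o(1)\ge1/5000$. ∎

### A.7 Proof of Proposition 10

Let $R=1$, and let $h$ be the largest even integer not exceeding $\min\{n,m/2\}$. Put $g_j=e_{2j-1}-e_{2j}\in\mathbb R^h$. Draw independent uniform signs $\sigma_{jl}$ for $j\le h/2$ and $l\le d$. Triplet $(j,l)$ has positive $e_l\in\mathbb R^d$, negative $-e_l$, and anchor
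$$x_{jl}=\epsilon h^{-1/r}\mathbf 1+\tfrac{1-\epsilon}2\,\sigma_{jl}g_j.$$

Define $T$ by $Te_l=\mathbf 1+\mu\sum_j\sigma_{jl}g_j$. Since $q<\infty$, as $\mu\to0$ we have
$$x_{jl}^TTe_l=\epsilon h^{1/q}+(1-\epsilon)\mu,\qquad\|Te_l\|_q=h^{1/q}+O(\mu^2).$$
Lemma 14 with a small $\mu>0$ gives $\mathrm{OPT}_\epsilon=0$ for every choice of signs.

For any matrix $\widehat A$, the first summand of $x_{jl}$ contributes at most $\epsilon\|\widehat Ae_l\|_q$ to $x_{jl}^T\widehat Ae_l$. A robust radius above $\epsilon$ therefore requires $\sigma_{jl}g_j^T\widehat Ae_l>0$. For an unseen triplet, this fails with probability at least $1/2$. Weighting the $hd/2\ge cmn$ triplets as in Theorem 8(a) completes the proof. ∎

## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.

N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. *ICLR*, 2024.

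A. Andoni. High frequency moments via max-stability. *ICASSP*, 2017.

A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 2006.

D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834, 2026.

P. Awasthi, N. Frank, and M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020.

P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory*, 1998.

A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

I. Diakonikolas, D. Kane, and P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. *NeurIPS*, 2020.

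A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

N. Ghanooni, W. Mustafa, Y. Lei, A. W. Lin, and M. Kloft. Generalization bounds with logarithmic negative-sample dependence for adversarial contrastive learning. *TMLR*, 2024.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

S. Greenberg and M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. *Statist. Probab. Lett.*, 2014.

E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 2016.

Z. Jiang, T. Chen, T. Chen, and Z. Wang. Robust pre-training by adversarial contrastive learning. *NeurIPS*, 2020.

M. Kim, J. Tack, and S. J. Hwang. Adversarial self-supervised contrastive learning. *NeurIPS*, 2020.

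T. Kohonen. Correlation matrix memories. *IEEE Trans. Computers*, 1972.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

N. Saunshi, O. Plevrakis, S. Arora, M. Khodak, and H. Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

W. Wen, H. Li, T. Gong, and H. Chen. Towards sharper generalization bounds for adversarial contrastive learning. *IJCAI*, 2024.

X. Yang, Y. Guo, M. Dong, and J.-H. Xue. Towards certified robustness of distance metric learning. arXiv:2006.05945, 2020.

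D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

X. Zou and W. Liu. Generalization bounds for adversarial contrastive learning. *JMLR*, 24(114):1–54, 2023.
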